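# Rethinking Noisy-OR: Moment Matching for Binarized Discrete ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete independent component analysis when only the presence or absence of each word is recorded. This model contains two-layer noisy-OR networks. We give a polynomial-time algorithm that recovers the topics without knowing the laws of the topic intensities. Each law may be two-valued, infinitely divisible, or an arbitrary bounded law with variance at least a constant. We assume non-degenerate intensities of bounded scale, words that are absent with inverse-polynomial probability, and topics whose non-zero weights fill an interval and satisfy a rank and a separation condition. No anchor words are needed, and the topics may be strongly correlated. For such noisy-OR networks with priors at most $1/2$, all parameters are estimated at rate $N^{-1/2}$ from $N$ samples, with no systematic error. For unknown laws, the error has a floor that is exponentially small in the degree of the rank condition, and we show that some floor is unavoidable.

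## 1 Introduction

Podosinnikova, Bach and Lacoste-Julien [1] related latent Dirichlet allocation (LDA) [2] to a discrete form of independent component analysis (DICA). In that model, independence alone makes the corrected cumulants of the word counts diagonal, so the topics can be learned without specifying a prior. The argument needs the counts to be linear in the intensities on average. This fails when one only sees whether a word occurs, a symptom is present, or a species is detected.

The best-known model for such data is the noisy-OR network. Existing guarantees for it either restrict the graph or have an error that persists with infinitely many samples (see Section 2). In this paper, we treat noisy-OR as one instance of binarized DICA, and learn the topics of the semi-parametric model in polynomial time (Theorem 3.1). The result covers three broad classes of intensities of bounded scale. Its main condition is that the topics, together with their entrywise powers up to a logarithmic degree, are well conditioned. This requires the weights of each topic to be spread over an interval. Under the same conditions, we estimate noisy-OR networks with priors at most $1/2$ at the parametric rate (Theorem 3.2).

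The algorithm does not decompose a low-rank tensor. It searches for a linear combination of log-probabilities that is multiplied by a fixed factor whenever a given word is added. We prove that every topic produces such a combination, and that every such combination reveals a topic.

## 2 Is noisy-OR discrete ICA?

**Notation.** There are $N$ independent documents, $M$ words and $K$ topics. The topic matrix $D\in\mathbb R_+^{M\times K}$ has columns $d_k$. For a set $S$ of words, $d_k(S):=\sum_{m\in S}D_{mk}$. The norm of a signed measure is its total variation.

**Binarized DICA.** We add a background rate $\lambda_m\ge0$ to the DICA model of [1] and keep one bit per word:
$$
\begin{aligned}
\alpha_1,\dots,\alpha_K&\ \text{non-negative and mutually independent},\\
x_m\mid\alpha&\sim\mathrm{Poisson}(\lambda_m+[D\alpha]_m)\quad\text{independently over }m,\\
\bar x_m&=\min(x_m,1).
\end{aligned}\tag{1}
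$$
Only $\bar x$ is observed. The scale of a topic can be moved into its intensity, so we normalize $\|d_k\|_\infty=1$. With gamma intensities, (1) is the gamma-Poisson model [3] observed through the Bernoulli-Poisson link [4].

**Noisy-OR networks.** Let $\alpha_k=\gamma_kh_k$ with $h_k\sim\mathrm{Bernoulli}(p_k)$. Then
$$
\mathbb P(\bar x_m=0\mid h)=e^{-\lambda_m}\prod\nolimits_k\big(e^{-\gamma_kD_{mk}}\big)^{h_k}.
$$
This is the noisy-OR network [5, 6] with priors $p_k$, weights $\gamma_kD_{mk}$ and leaks $\lambda_m$.

Such networks can be learned when they have bounded fan-in and finitely many possible weights [7], a suitable known graph [8], quartets of words coupled by a single cause [9], or anchors [10]. Noiseless OR mixtures are studied in [11]. The closest work is that of Arora, Ge, Ma and Risteski [12], who decompose a tensor of pointwise mutual information. Their guarantee for random sparse weights contains a systematic error that does not decrease with $N$.

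## 3 Moment matching for binary data

### 3.1 Absence probabilities

Let $\psi_k(t):=-\log\mathbb E e^{-t\alpha_k}$. Conditioning on $\alpha$ and using independence gives
$$
F(S):=-\log\mathbb P(\bar x_m=0\ \text{for all }m\in S)=\sum_{m\in S}\lambda_m+\sum_k\psi_k\big(d_k(S)\big).\tag{2}
$$
Thus we observe a cumulant generating function, but only at the vertices of a cube. ICA methods use its derivatives [1, 13], which are unavailable here. The natural substitutes are the mixed differences
$$
\Phi(S):=\sum\nolimits_{T\subseteq S}(-1)^{|S|-|T|}F(T).\tag{3}
$$
These do not have rank $K$. For a noisy-OR network with odds $\theta_k=p_k/(1-p_k)<1$ and $|S|=3$,
$$
\Phi(S)=\sum_k\sum_{n\ge1}\frac{(-1)^{n+1}\theta_k^n}{n}\prod_{m\in S}\big(1-e^{-n\gamma_kD_{mk}}\big).
$$
The terms with $n\geq2$ are the source of the systematic error in [12]. When the laws of the intensities are unknown, so is the form of these terms.

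### 3.2 Assumptions and guarantees

Fix a constant $\sigma\in(0,1/2]$ and let $J:=\lceil2/\sigma\rceil+3$. Throughout, $C$ denotes a constant that depends only on $\sigma$ and may change from line to line. A parameter $\rho\ge M$ bounds the size and the conditioning of the problem, and $r\geq1$ is a degree.

**(A1) Range.** The entries of $d_k$ lie in $\Sigma_k:=\{0\}\cup[\ell_k,1]$, where $0\le\ell_k\le1-\sigma$.

**(A2) Rank.** The vocabulary is partitioned into known groups $B_1,\dots,B_J$. For each group $B$ and all polynomials $q_1,\dots,q_K$ of degree at most $r$ that vanish at zero,
$$
\max_k\sup_{\Sigma_k}|q_k|\le\rho\,\max_{b\in B}\Big|\sum\nolimits_kq_k(D_{bk})\Big|.
$$

**(A3) Separation.** Each topic $k$ has two distinct words $m_1,m_2$, not necessarily known, such that $D_{m_1k}+D_{m_2k}\ge1/\rho$ and, for all $k'\ne k$,
$$
|D_{m_1k}D_{m_2k'}-D_{m_2k}D_{m_1k'}|\ge(D_{m_1k'}+D_{m_2k'})/\rho .
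$$

**(A4) No saturation.** $\mathbb P(\bar x_m=0)\ge1/\rho$ for every word $m$.

**(A5) Intensities.** Each $\alpha_k$ is of one of the following types, which may vary with $k$:

- (i) $\alpha_k=\gamma_k\,\mathrm{Bernoulli}(p_k)$, with $\sigma\le\gamma_k\le1/\sigma$ and $1/\rho\le p_k\le1/2$;
- (ii) $\alpha_k$ is infinitely divisible, with $\log\mathbb Ee^{\sigma\alpha_k}\le\rho$ and $\mathrm{var}(\alpha_k)\ge1/\rho$;
- (iii) $\alpha_k$ has any law on $[0,1/\sigma]$ with $\mathrm{var}(\alpha_k)\ge\sigma$.

For $r=1$, (A2) is the full-rank condition of moment methods [1, 14], imposed on each group. For larger $r$, it excludes what is called concurvity in additive models [15]. Type (ii) includes gamma laws and a non-parametric family of compound Poisson laws. Types (i) and (ii) allow polynomially rare topics.

**Theorem 3.1.** *Assume (A1)–(A5) and let $\varepsilon,\beta\in(0,1)$. Suppose that*
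$$
r\ge C\log(\rho/\varepsilon)\qquad\text{and}\qquad N\ge(\rho/\varepsilon)^C\log(2/\beta).
$$
*With probability at least $1-\beta$, Algorithm 1 returns exactly $K$ vectors, and $\max_k\|\hat d_k-d_k\|_\infty\le\varepsilon$ up to a permutation. It runs in time $N\rho^C+(\rho/\varepsilon)^C$. It is given neither $K$ nor the laws or types of the intensities.*

For a fixed matrix $D$, this reaches any accuracy down to $\rho e^{-r/C}$. For noisy-OR networks, the floor can be removed.

**Theorem 3.2.** *Assume (A1)–(A4) with $r\ge C\log\rho$, and let all intensities be of type (i). There is an algorithm with running time $N\rho^C$ such that, for every $N\ge\rho^C\log(2/\beta)$, with probability at least $1-\beta$ it finds $K$ and estimates every weight, prior and leak, up to a permutation of the topics, with error at most*
$$
\rho^C\sqrt{\log(2/\beta)/N}.
$$

For unknown laws, no method can remove the floor.

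**Proposition 3.3.** *Let $K\ge2$. Suppose that the $2^M$ numbers $d_1(S)$ are distinct and that $\alpha_1$ has a density bounded away from zero on some interval. Then every sufficiently close non-negative matrix $D'$ with the same first column gives the same law of $\bar x$, after a small change of that density on the interval.*

The next result shows that (A2) and (A3) hold after a small perturbation, provided the weights of each topic are spread out. Call a random entry *$\tau$-perturbed in $H$* if it is uniform on a subinterval of $H$ of length at least $\tau$.

**Proposition 3.4.** *Let the entries of $D$ be independent, with $D_{mk}\in\Sigma_k$, and suppose that the following hold in every group.*

- *For every $k$ and every interval $H\subseteq[\ell_k,1]$ of length $(1-\ell_k)/(4r^2)$, at least $(K+2)r$ entries of $d_k$ are $\tau$-perturbed in $H$.*
- *The $0/1$ support matrix of the topics with $\ell_k>0$, if there are any, has smallest singular value at least $\tau$ almost surely.*

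*Then (A2) and (A3) hold with probability at least $1-\beta$ for $\rho=(M/(\tau\beta))^C$.*

If all $\ell_k=0$, the hypothesis concerns one topic at a time. The topics may even coincide before the perturbation. A vocabulary of size $O(Kr^3)$ is enough, where $r$ need only be logarithmic. Sparse matrices are also covered. Suppose that each entry is uniform on $[0,1]$ with probability $\pi$ and zero otherwise. Conditioning on the support, and on which of $8r^2$ equal cells contains each entry, shows that $M\ge C\pi^{-1}r^2(Kr+\log(2/\beta))$ suffices. Dividing the columns by their maxima preserves both conditions.

Compared with [12], Theorem 3.2 has no systematic error and allows correlated topics with unequal priors up to $1/2$. Compared with [9, 10], it allows the complete bipartite graph. These works do cover weights taking only a few values, which (A2) excludes.

## 4 The shift algorithm

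Let $\widehat F$ be (2) computed from empirical frequencies. For a group $A$, a vector $w\in\mathbb R^A$ and a set $T$ disjoint from $A$, define
$$
G_w(T):=\sum_{a\in A}w_a\big[F(T\cup\{a\})-F(T)\big]=\text{const}+\sum_kE_k\big(d_k(T)\big),\tag{4}
$$
where $E_k(t):=\sum_aw_a[\psi_k(t+D_{ak})-\psi_k(t)]$. Let $\widehat G_w$ be its empirical version.

Suppose that $E_k(t)=e^{-zt}$ for one topic and that all other $E_{k'}$ vanish. Adding a word $m$ to $T$ then multiplies the non-constant part of $G_w$ by $e^{-zD_{mk}}$. As in shift-invariance methods for harmonic retrieval [16], we try to read the parameters from these multipliers. Once the multipliers are guessed, the search for $w$ is linear.

**The test.** Let $P$ be a non-empty set of words outside $A$, and let $g\in\mathbb R_+^P$. We say that $\mathrm{Test}(A,P,g,\eta)$ *passes* if there are a word $b\notin A$ and a vector $w$ with $\|w\|_1\le W$ such that
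$$
\begin{gathered}
\widehat G_w(\{b\})-\widehat G_w(\emptyset)=1,\\
\Big|\widehat G_w(T\cup\{m\})-\widehat G_w(\{m\})-e^{-g_m}\big[\widehat G_w(T)-\widehat G_w(\emptyset)\big]\Big|\le\eta
\end{gathered}\tag{5}
$$
for all $m\in P$ and all sets $T$ of at most $J-2$ words outside $A\cup\{m\}$. The bound $W$ is fixed below. For each $b$, this is a linear program involving sets of at most $J$ words.

The function $\psi_k$ need not have any exponential component. Nevertheless, its translates can be combined into an exponential at polynomial cost. Set $z_-:=\sigma/(4\rho^2)$ and $z_+:=C_0\log\rho$, for a large enough constant $C_0$.

**Lemma 4.1.** *Under (A5), for every $k$ and $0<\delta\le1/\rho$ there are $z_k\in[z_-,z_+]$ and a signed measure $\omega$ on $[1-\sigma,1]$, with total mass zero and $\|\omega\|\le\delta^{-C}$, such that*
$$
\sup_{t\in[0,J]}\Big|\int\psi_k(s+t)\,\omega(ds)-e^{-z_kt}-\mathrm{const}\Big|\le\delta .
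$$

Let $\tilde\psi_k$ be a best uniform approximation of $\psi_k$ on $[0,J+1]$ by a polynomial of degree at most $r$. The accuracy we need is
$$
\max_{|S|\le J}|\widehat F(S)-F(S)|+\sum\nolimits_k\sup_{[0,J+1]}|\psi_k-\tilde\psi_k|\le\delta/W.\tag{6}
$$

**Lemma 4.2.** *Assume (A1), (A2) and (A5). There are constants $C_1,\dots,C_4$, depending only on $\sigma$, with the following property. Let $\delta\le\rho^{-C_1}$, $W=\delta^{-C_2}$ and $g\in[0,z_+]^P$, and assume (6).*

*(a) If $\max_{m\in P}|g_m-z_kD_{mk}|\le u$ for some $k$, the test passes for all $\eta\ge\rho^{C_3}(\delta+u)$.*

*(b) If the test passes with $\delta\le\eta\le\rho^{-C_1}$, there are a topic $k$ and a number $\zeta\ge0$ such that $\max_{m\in P}|g_m-\zeta D_{mk}|\le\rho^{C_4}\eta$.*

The bound in (b) does not depend on $W$. This is essential, since (a) needs a very large $W$. Such a budget may produce many exponentials besides the one in Lemma 4.1, but they all lie along the directions of true topics.

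> **Algorithm 1** Shift algorithm for binarized DICA
>
> 1. *Input:* the binary documents, the groups, $\sigma$, $\rho$ and $\varepsilon$. Set $\delta,\eta_1,\eta_2$ as in Appendix C.3, and let $\mathcal G:=\delta\mathbb Z\cap[0,z_+]$.
> 2. Compute $\widehat F(S)$ for all $|S|\le J$.
> 3. For each pair of words $m_1,m_2$ and each $(g_{m_1},g_{m_2})\in\mathcal G^2$, build a candidate $g\in\mathcal G^M$ as follows. For every other word $m$, take a group $A$ disjoint from $P=\{m_1,m_2,m\}$ and choose any $g_m\in\mathcal G$ for which $\mathrm{Test}(A,P,g,\eta_1)$ passes. Discard the candidate if there is none.
> 4. Keep a candidate if $\|g\|_\infty\ge z_-/2$ and $\mathrm{Test}(B_i,B_i^{\,c},g,\eta_2)$ passes for $i=1,2$.
> 5. *Output:* a maximal subset of the vectors $g/\|g\|_\infty$ that is $1/(2\rho)$-separated in $\ell_\infty$.

Lemma 4.1 is proved in Appendix B, and Lemma 4.2 and Theorem 3.1 in Appendix C. For noisy-OR networks, the output initializes a Gauss-Newton iteration on the differences (3), which is analyzed in Appendix D. The two propositions are proved in Appendix E.

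## 5 Conclusion

We have shown that, under (A1)–(A5), the topics of discrete ICA can be learned in polynomial time from one bit per word, without knowing the laws of the intensities. For noisy-OR networks of type (i), this gives a polynomial-time estimator with the parametric rate. The exponents are large, and for type (iii) they come from a compactness argument, so we make no claim of practical efficiency. It remains open to treat weights that do not fill an interval, and arbitrary bounded laws with polynomially small variance.

## A Appendix. Preliminaries

We write $u\lesssim v$ for $u\le\rho^Cv$. A dimension count in (A2) gives $Kr\le M\le\rho$.

### A.1 Approximation and sampling errors

We use two classical facts.

**Bernstein's theorem** [17]. A function that is holomorphic and bounded by $1$ on a fixed neighborhood of a segment is within $Ce^{-r/C}$ of a polynomial of degree $r$ on the segment.

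**The two-constants theorem** [18]. Fix a bounded domain $\Omega\subset\mathbb C$, a non-degenerate segment $I\subset\Omega$ and a compact set $Q\subset\Omega$. There is $\kappa>0$ such that $\sup_Q|f|\le(\sup_I|f|)^\kappa$ for every holomorphic $f$ with $|f|\le1$ on $\Omega$.

For types (i) and (iii), we have $|\arg e^{-t\alpha_k}|\le1$ when $|\operatorname{Im}t|\le\sigma$. Hence $\psi_k$ is holomorphic and bounded by $C$ on a fixed neighborhood of $[0,2J]$. For type (ii), the Lévy-Khintchine formula reads
$$
\psi_k(t)=b_0t+\int_0^\infty(1-e^{-zt})\,\nu(dz),\qquad b_0\ge0,\quad\nu\ge0.\tag{7}
$$
For $\operatorname{Re}t\ge-\sigma$ we have $|1-e^{-zt}|\le|t|(e^{\sigma z}-1)/\sigma$, so $|\psi_k(t)|\le\rho|t|/\sigma$. In all cases,
$$
\sup\nolimits_{[0,J+1]}|\psi_k-\tilde\psi_k|\lesssim e^{-r/C}.\tag{8}
$$

Each $\psi_k$ is concave and vanishes at zero, so it is subadditive. By (A4), the probability in (2) is at least $\rho^{-J}$ for $|S|\le J$. For $N\ge\rho^C\log(2/\beta)$, Hoeffding's inequality and a union bound give, with probability at least $1-\beta$,
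$$
\max_{|S|\le J}|\widehat F(S)-F(S)|\lesssim\sqrt{\log(2/\beta)/N}.\tag{9}
$$
We work on this event.

### A.2 Virtual anchor words

Fix a group $B$, a topic $k$ and a signed measure $\omega$ on $\Sigma_k$. By (A2), the functional $(q_1,\dots,q_K)\mapsto\int q_k\,d\omega$ is bounded by $\rho\|\omega\|\max_b|\sum_{k'}q_{k'}(D_{bk'})|$. The Hahn-Banach theorem gives $w\in\mathbb R^B$ with $\|w\|_1\le\rho\|\omega\|$ and
$$
\sum_{b\in B}w_b\,q(D_{bk'})=\mathbb 1_{\{k'=k\}}\int q\,d\omega\tag{10}
$$
for all $k'$ and all polynomials $q$ of degree at most $r$ with $q(0)=0$.

Add to $B$ a *null word*, which has zero weights and whose insertion leaves a set unchanged. Take for $\omega$ the point mass at $s\in\Sigma_k$, and give the null word the coefficient $1-\sum_bw_b$. The resulting vector $v$ has $\|v\|_1\le3\rho$, and for every polynomial $q$ of degree at most $r$,
$$
\sum_bv_b\,q(D_{bk'})=\begin{cases}q(s),&k'=k,\\ q(0),&k'\ne k.\end{cases}\tag{11}
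$$
We call $v$ a *virtual anchor for $(k,s)$*, as it imitates a word used only by topic $k$, with weight $s$. The idea is related to the synthetic bits of [19]. Algorithm 1 does not need to find these vectors.

## B Appendix. The proof of Lemma 4.1

We drop the index $k$ and argue by duality, as is usual for quantitative Runge approximation [20]. Let $I:=[1-\sigma,1]$. For a signed measure $\mu$ on $[0,J]$ with mass zero and $\|\mu\|\le1$, put
$$
f(s):=\int\psi(s+t)\,\mu(dt),\qquad\hat\mu(z):=\int e^{-zt}\mu(dt),\qquad o(\mu):=\max_If-\min_If .
$$
We will find $z\in[z_-,z_+]$ such that, for all such $\mu$,
$$
|\hat\mu(z)|\le\delta/2+\delta^{-C}o(\mu)^{1/C}.\tag{12}
$$

This suffices. Since $|\hat\mu(z)|\le1$, distinguishing small and large $o(\mu)$ in (12) gives $|\hat\mu(z)|\le\delta+W_0\,o(\mu)$, with $W_0=\delta^{-C}$ for a larger $C$. Consider the convex set of functions $t\mapsto\int\psi(s+t)\,\omega(ds)+\text{const}$, where $\omega$ is supported on $I$, has mass zero and satisfies $\|\omega\|\le2W_0$. By the Hahn-Banach theorem, its uniform distance from $e^{-zt}$ on $[0,J]$ is
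$$
\sup\nolimits_\mu\big[\hat\mu(z)-W_0\,o(\mu)\big]\le\delta .
$$
The distance is attained by weak compactness.

### B.1 Two-valued intensities

Let $\theta=p/(1-p)\in[1/\rho,1]$. Since $\mu$ has mass zero, $f(s)=R(e^{-\gamma s})$, where
$$
R(y):=-\int\log(1+\theta ye^{-\gamma t})\,\mu(dt),\qquad R'(0)=-\theta\hat\mu(\gamma).
$$
The function $R$ is holomorphic and bounded by $C$ on $|y|<e^{-\sigma/4}$. Its oscillation is $o(\mu)$ on a subsegment of $[0,e^{-\sigma/2}]$ of length at least $1/C$, and every such segment contains one of finitely many fixed ones. Subtract a value that $R$ takes on that segment. The two-constants theorem and Cauchy's estimate give $|R'(0)|\le C\,o(\mu)^{1/C}$. Thus (12) holds with $z=\gamma$.

### B.2 Infinitely divisible intensities

Since $\mu$ has mass zero, (7) gives $\int f\,d\mu=-\int\hat\mu^2d\nu$. Applying the two-constants theorem to $f-f(1)$, we obtain
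$$
\int\hat\mu^2\,d\nu\le\sup_{[0,J]}|f-f(1)|\lesssim o(\mu)^{1/C}.\tag{13}
$$
It remains to choose one $z$ that works for all $\mu$.

We have $\int z^2d\nu\ge1/\rho$ and $\int(e^{\sigma z}-1)\,d\nu\le\rho$. The region $z<z_-$ contributes at most $z_-\rho/\sigma=1/(4\rho)$ to the first integral. So does the region $z>z_+$ if $C_0$ is large. Hence $\nu([z_-,z_+])\ge1/(2\rho z_+^2)$. Let $\nu_0$ be the restriction of $\nu$ to this interval, normalized to a probability measure.

Let $\delta':=\delta^2/C$. On $[0,z_+]$, every $\hat\mu$ is within $\delta'$ of its Taylor polynomial of degree $n=O(\log(1/\delta'))$. Take an orthonormal basis of the polynomials of degree at most $n$ in $L^2(\nu_0)$. The sum of the squares of its elements has integral at most $n+1$, so it is at most $n+1$ at some point $z$ of the support. At this point, $|q(z)|\le\sqrt{n+1}\,\|q\|_{L^2(\nu_0)}$ for all these polynomials. Therefore
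$$
|\hat\mu(z)|\le\delta'+\sqrt{n+1}\,\big(\|\hat\mu\|_{L^2(\nu_0)}+\delta'\big),
$$
and (13) gives (12).

### B.3 Arbitrary bounded intensities

First fix the law. Its Laplace transform $L(t)=\mathbb Ee^{-t\alpha}$ is entire, of exponential type, and positive on $\mathbb R$. Its zero set $Z$ is non-empty. Otherwise, Hadamard's factorization theorem would make $\log L$ affine and $\alpha$ constant.

The set $Z-[0,J]$ is a locally finite union of horizontal segments. We claim that its connected components are bounded. The function $L$ is bounded in the right half-plane, and $e^{t/\sigma}L(t)$ is bounded in the left one. The Blaschke condition gives
$$
\sum_{\xi\in Z}\frac{|\operatorname{Re}\xi|}{1+|\xi|^2}<\infty .
$$
An unbounded component would give zeros tending to infinity along a horizontal line, with gaps at most $J$. The sum would then diverge.

Thus $\Omega:=\mathbb C\setminus(Z-[0,J])$ is the complement of a locally finite family of disjoint compact segments. It is connected and contains $\mathbb R$. As $\psi'=-L'/L$, the derivative $f'$ is holomorphic on $\Omega$.

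Let $\Gamma\subset\Omega$ be a contour surrounding exactly one component. Let $Z_0$ be the finite multiset of zeros generating that component. The residue theorem, applied for each $t\in[0,J]$, gives
$$
\frac1{2\pi i}\oint_\Gamma e^{zs}f'(s)\,ds=-\hat\mu(z)\sum_{\xi\in Z_0}e^{z\xi}.\tag{14}
$$
The exponential sum is not identically zero. Choose $z\in[1,2]$ at which it does not vanish.

The two-constants theorem near $I$ and Cauchy's estimate bound $\sup_I|f'|$ by a constant times a positive power of $o(\mu)$. Apply the theorem again, to $f'$, on a domain $\Omega'$ that contains $I\cup\Gamma$ and has compact closure in $\Omega$. Together with (14), this proves (12), with constants that so far depend on the law.

Weak convergence of laws on $[0,1/\sigma]$ implies locally uniform convergence of $L$. For all laws in a small weak neighborhood, $|L|$ therefore stays bounded below on $\overline{\Omega'}+[0,J]$. No zero crosses $\Gamma+t$ as $t$ varies, so (14) holds with $Z_0$ the zeros inside $\Gamma$. The exponential sum is a contour integral of $e^{zs}L'(s)/L(s)$, so it also stays bounded away from zero. The same $\Omega'$, $\Gamma$ and $z$ thus give uniform constants on this neighborhood. The laws of type (iii) form a weakly compact set, and a finite subcover gives constants depending only on $\sigma$. ∎

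## C Appendix. The analysis of the shift algorithm

In this appendix, $E_k$ and $\widetilde G_w$ are defined by (4) with $\tilde\psi_k$ in place of $\psi_k$. Each $E_k$ is then a polynomial of degree at most $r$. By (6), $|\widehat G_w-\widetilde G_w|\le2\delta$ on all sets used by the test whenever $\|w\|_1\le W$.

### C.1 The proof of Lemma 4.2(a)

Take $\omega$ from Lemma 4.1, and take $w\in\mathbb R^A$ from (10). Apply (10) to the polynomials $s\mapsto\tilde\psi_{k'}(t+s)-\tilde\psi_{k'}(t)$. This gives $E_{k'}=0$ for $k'\ne k$, and $E_k(t)=\int\tilde\psi_k(s+t)\,\omega(ds)$. If $C_2$ is large enough, (6) yields
$$
\widehat G_w(T)=\text{const}+e^{-z_kd_k(T)}+O(\delta).
$$
The residual in (5) is therefore at most $u+O(\delta)$.

By (A2), applied to $q_k(s)=s$ in another group, some $b\notin A$ has $D_{bk}\ge1/\rho$. For $C_1$ large, it follows that $|\widehat G_w(\{b\})-\widehat G_w(\emptyset)|\ge z_-/(4\rho)$. Dividing $w$ by this difference proves the claim, for suitable $C_2$ and $C_3$. ∎

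### C.2 The proof of Lemma 4.2(b)

Let $w$ and $b$ satisfy (5). Then $\sum_k[E_k(D_{bk})-E_k(0)]\ge1/2$. So for some $k$, the function
$$
e(t):=E_k(t+D_{bk})-E_k(t)
$$
satisfies $|e(0)|\ge1/(2K)$. Fix this $k$, and write $h_m:=D_{mk}$ and $j:=J-3$.

**Isolating the topic.** For $m\in P$, let $U_{k'}(t):=E_{k'}(t+D_{mk'})-e^{-g_m}E_{k'}(t)$. The test gives
$$
\Big|\sum\nolimits_{k'}\big[U_{k'}(d_{k'}(T))-U_{k'}(0)\big]\Big|\le9\eta .
$$
There are $j+1$ groups other than $A$ and the group of $m$. Let $T$ contain one word, possibly null, from each of them. Contract these $j+1$ indices with virtual anchors for $(k,s_0),\dots,(k,s_j)$. By (11), all other topics cancel exactly, and
$$
|U_k(s_0+\dots+s_j)-U_k(0)|\le9(3\rho)^{j+1}\eta\qquad\text{for all }s_0,\dots,s_j\in\Sigma_k .
$$
Subtracting the cases $s_0=D_{bk}$ and $s_0=0$ gives
$$
|e(t+h_m)-e^{-g_m}e(t)|\lesssim\eta\tag{15}
$$
for all $m\in P$, whenever $t$ is a sum of $j$ elements of $\Sigma_k$. These sums include the interval $\mathcal I:=[j\ell_k,j]$, whose length is at least $2$.

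If $h_m=0$ for all $m\in P$, then (15) at $t=0$ gives $g_m\lesssim\eta$, and we take $\zeta=0$. Otherwise, choose $m\in P$ with the largest $h_m$. Apply (15) at $t=0,h_m,\dots,(j-1)h_m$. Since $e^{-jg_m}\ge\rho^{-jC_0}$, we get, for $C_1$ large,
$$
|e(jh_m)|\ge\rho^{-jC_0}/(4K),\qquad jh_m\in\mathcal I .\tag{16}
$$

**Comparing two shifts.** We combine two shifts into a rotation, as in the theorem of Fine and Wilf [21]. Take another word $m'\in P$. Abbreviate $h=h_m$, $h'=h_{m'}$, $g=g_m$ and $g'=g_{m'}$. Choose a window $\mathcal W=[t_0,t_0+h+h')\subseteq\mathcal I$ whose closure contains $jh$. The map
$$
\mathcal R(t):=\begin{cases}t+h,&t<t_0+h',\\ t-h',&t\ge t_0+h'\end{cases}
$$
is a bijection of $\mathcal W$. Define
$$
\bar e(t):=\exp\Big(\frac{g+g'}{h+h'}(t-t_0)\Big)\,e(t),\qquad\Delta:=\frac{g'h-gh'}{h+h'} .
$$
The point of this weighting is the identity
$$
\frac{g+g'}{h+h'}\,h-g\;=\;\Delta\;=\;g'-\frac{g+g'}{h+h'}\,h' .
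$$
On the first branch of $\mathcal R$, use (15) for $m$ at $t$. On the second, use (15) for $m'$ at $t-h'$. All exponential factors are at most $e^{3z_+}=\rho^{3C_0}$, so both branches give
$$
|\bar e(\mathcal R(t))-e^\Delta\bar e(t)|\lesssim\eta .
$$
Since $\mathcal R$ is a bijection, $|\bar e\circ\mathcal R|$ and $|\bar e|$ have the same supremum on $\mathcal W$. Hence
$$
|1-e^\Delta|\,\sup\nolimits_{\mathcal W}|\bar e|\lesssim\eta .
$$
By (16) and continuity, the supremum is at least $\rho^{-C}$. As $|\Delta|\le z_+$, this gives $|\Delta|\lesssim\eta$. Finally, $h'\le h$ implies $|g'-(g/h)h'|\le2|\Delta|$. The claim follows with $\zeta=g/h$. ∎

### C.3 The proof of Theorem 3.1

Set
$$
\eta_1:=2\rho^{C_3}\delta,\qquad u_1:=\rho^{C_4}\eta_1,\qquad\eta_2:=\rho^{C_3}(\delta+5\rho u_1),\qquad u_2:=\rho^{C_4}\eta_2 .
$$
These four numbers are all $\lesssim\delta$. Take $\delta:=\varepsilon\rho^{-C}$, with $C$ large enough for Lemma 4.2 and the inequalities below. By (8) and (9), the hypotheses on $r$ and $N$ imply (6).

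**Every topic gives a candidate that is kept.** Fix $k$ and take its pair $m_1,m_2$ from (A3). Let $g_{m_i}$ be $z_kD_{m_ik}$ rounded down to the grid. By Lemma 4.2(a), step 3 finds a value $g_m$ for every $m$. Whichever value it chooses, Lemma 4.2(b) places $g$ within $u_1$ of some $\zeta d_{k'}$ on $\{m_1,m_2,m\}$. In particular, $|\zeta D_{m_ik'}-z_kD_{m_ik}|\le2u_1$ for $i=1,2$.

If $k'\ne k$, then (A3) gives
$$
4u_1\ge\zeta\,|D_{m_1k}D_{m_2k'}-D_{m_2k}D_{m_1k'}|\ge\frac{\zeta(D_{m_1k'}+D_{m_2k'})}{\rho}\ge\frac{z_-/\rho-4u_1}{\rho},
$$
which is false for our $\delta$. So $k'=k$ and $|\zeta-z_k|\le4\rho u_1$. It follows that $\|g-z_kd_k\|_\infty\le5\rho u_1$. Hence $\|g\|_\infty\ge z_-/2$, and by Lemma 4.2(a) this candidate survives step 4.

**Every kept candidate is close to a topic.** By Lemma 4.2(b), a kept $g$ is within $u_2$ of some $\zeta_id_{k_i}$ outside $B_i$, for $i=1,2$. These two vectors differ by at most $2u_2$ on $B_3$. If $k_1\ne k_2$, then (A2) with linear polynomials gives $\zeta_1,\zeta_2\le2\rho u_2$, which contradicts $\|g\|_\infty\ge z_-/2$. Thus $k_1=k_2=:k$, and (A2) gives $|\zeta_1-\zeta_2|\le2\rho u_2$. Therefore $\|g-\zeta_1d_k\|_\infty\le3\rho u_2$, and
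$$
\big\|\,g/\|g\|_\infty-d_k\big\|_\infty\le12\rho u_2/z_-\le\varepsilon/(10\rho).
$$
By (A2), distinct topics are at $\ell_\infty$-distance at least $1/\rho$. Step 5 thus returns exactly one vector per topic.

Step 2 takes time $N\rho^C$. The remaining steps solve $(\rho/\varepsilon)^C$ linear programs of size $\rho^C$. Their coefficients can be rounded to $C\log(\rho/\varepsilon)$ bits, at a cost absorbed in the constants. ∎

## D Appendix. The proof of Theorem 3.2

The parameter $\vartheta$ consists of the weights $Y_{mk}=\gamma_kD_{mk}$ and the odds $\theta_k\in[1/\rho,1]$. Define
$$
\varphi(y):=\log\frac{1+\theta}{1+\theta e^{-y}},\qquad X(y_1,\dots,y_n;\theta):=\sum_{U\subseteq\{1,\dots,n\}}(-1)^{n-|U|}\varphi\Big(\sum_{i\in U}y_i\Big).
$$
The function $X$ vanishes when any $y_i$ does. For $|S|\in\{2,3\}$, the leaks cancel in (3), and
$$
\Phi(S)=\sum\nolimits_kX\big((Y_{mk})_{m\in S};\theta_k\big).
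$$
Write $\Phi(\vartheta)$ for the vector of these numbers. Entries that involve a null word are set to zero.

Call a function *regular* if it is holomorphic and bounded by $\rho^C$ on a neighborhood of $[0,1]$ that depends only on $\sigma$. By Bernstein's theorem, (11) holds for regular functions with an error $\lesssim e^{-r/C}$. The function $X$ and its first derivatives are regular in each variable $D_{mk}$.

### D.1 Initialization

Run Algorithm 1 with accuracy $\varepsilon$. In three groups, use linear programming to find vectors of $\ell_1$-norm at most $3\rho$ that satisfy (11) within $6\rho r^2\varepsilon$. Here we take $s=1$, replace $D$ by $\widehat D$, and let $q$ range over the Chebyshev polynomials of $[0,1]$ of degree at most $r$. These polynomials are $2r^2$-Lipschitz, so the true virtual anchors are feasible. Any solution satisfies (11) for $D$ and for regular functions, with error $\lesssim\varepsilon+e^{-r/C}$.

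Contracting $\widehat\Phi$ with these vectors estimates
$$
\chi_2:=X(\gamma_k,\gamma_k;\theta_k),\qquad\chi_3:=X(\gamma_k,\gamma_k,\gamma_k;\theta_k)
$$
with error $\lesssim\varepsilon$, under the hypotheses of Theorem 3.1.

These two numbers determine $(\gamma_k,\theta_k)$. The two-valued variable $e^{-\alpha_k}/\mathbb Ee^{-\alpha_k}$ has first three moments $1$, $e^{-\chi_2}$ and $e^{-\chi_3-3\chi_2}$. Let $V\ge1/(C\rho)$ be its variance and $\varsigma$ its skewness. Then
$$
p_k=\frac12\Big(1+\frac{\varsigma}{\sqrt{4+\varsigma^2}}\Big),\qquad e^{\gamma_k}=\frac{1+\sqrt{V\theta_k}}{1-\sqrt{V/\theta_k}} .\tag{17}
$$
This inverse map has derivative at most $\rho^C$ within distance $\rho^{-C}$ of $(\chi_2,\chi_3)$. For $\varepsilon\le\rho^{-C}$, we obtain $\vartheta_0$ with $\|\vartheta_0-\vartheta\|_2\lesssim\varepsilon$.

### D.2 The Jacobian is well conditioned

**Lemma D.1.** *If $r\ge C\log\rho$, then $\|u\|_\infty\lesssim\|\Phi'(\vartheta)u\|_\infty$ for all $u$.*

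*Proof.* Let $\|u\|_\infty=1$, with coordinates $u_{mk}$ for the weights and $u_k$ for the odds. Set $u_{mk}=0$ for null words. We write $\approx$ for equality up to $\rho^C(\|\Phi'(\vartheta)u\|_\infty+e^{-r/C})$.

Take $m\notin B_4\cup B_5$, and consider the entries of $\Phi'(\vartheta)u$ indexed by $(b,b',m)$ with $b\in B_4$ and $b'\in B_5$. Contract $b$ and $b'$ with virtual anchors for $(k,1)$. Each term of the derivative differentiates only one argument. So in at least one of the indices $b,b'$, a term of topic $k'$ is a regular function of the weight that vanishes at zero. By (11), all topics $k'\ne k$ disappear. What remains is
$$
u_{mk}\,Q_k(D_{mk})+R_k(D_{mk})\approx0,
$$
where $R_k$ is regular, $R_k(0)=0$, and
$$
Q_k(s):=\varphi'(\gamma_k(s+2))-2\varphi'(\gamma_k(s+1))+\varphi'(\gamma_ks).
$$
The function $\varphi'(y)/\theta=1/(e^y+\theta)$ is strictly convex on $y\ge0$ for every $\theta\in[0,1]$. By compactness, $|Q_k|\ge\theta_k/C$ on a fixed complex neighborhood of $[0,1]$. Hence $f_k:=-R_k/Q_k$ is regular, $f_k(0)=0$, and
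$$
u_{mk}\approx f_k(D_{mk})\qquad\text{for all }k\text{ and all }m\notin B_4\cup B_5 .\tag{18}
$$

Substitute (18) into the entries of $\Phi'(\vartheta)u$ indexed by $B_1\times B_2$ and by $B_1\times B_2\times B_3$. Every term is now regular in every index, so we may contract with virtual anchors for $(k,s_i)$, for any $s_i\in\Sigma_k$. For $n=2,3$, this shows that the derivative of $X$ at $(\gamma_ks_1,\dots,\gamma_ks_n;\theta_k)$ in the direction $(f_k(s_1),\dots,f_k(s_n);u_k)$ is $\approx0$.

Taking all $s_i=1$ and using the inverse map (17) gives $f_k(1)\approx0$ and $u_k\approx0$. Taking $(s_1,s_2)=(1,s)$ then gives
$$
f_k(s)\big[\varphi'(\gamma_k(s+1))-\varphi'(\gamma_ks)\big]\approx0 .
$$
The bracket has modulus at least $\theta_k/C$, so $f_k\approx0$ on $\Sigma_k$. By (18), $u_{mk}\approx0$ outside $B_4\cup B_5$. Exchanging the roles of the groups covers the remaining words.

We conclude that $1\le\rho^C(\|\Phi'(\vartheta)u\|_\infty+e^{-r/C})$. For $r$ a large enough multiple of $\log\rho$, the last term contributes at most $1/2$. ∎

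### D.3 Refinement

With $\dagger$ denoting the pseudo-inverse, iterate
$$
\vartheta_{n+1}:=\vartheta_n-\Phi'(\vartheta_0)^\dagger\big(\Phi(\vartheta_n)-\widehat\Phi\big).
$$
The formula for $\Phi$ is smooth near $\vartheta$, also for slightly negative weights, and its second derivatives are at most $\rho^C$. By Lemma D.1, there is a ball of radius $\rho^{-C}$ around $\vartheta$ such that
$$
\|I-\Phi'(\vartheta_0)^\dagger\Phi'(\vartheta')\|\le1/2
$$
whenever $\vartheta_0$ and $\vartheta'$ lie in it. Choose $\varepsilon$ in Appendix D.1 to be a small enough fixed power of $1/\rho$, so that $\vartheta_0$ lies in this ball. Then
$$
\|\vartheta_{n+1}-\vartheta\|_2\le\tfrac12\|\vartheta_n-\vartheta\|_2+\rho^C\|\widehat\Phi-\Phi(\vartheta)\|_2 .
$$
By (9), the iterates stay in the ball for $N\ge\rho^C\log(2/\beta)$, and they reach the stated accuracy after $O(\log N)$ steps. The priors are $p_k=\theta_k/(1+\theta_k)$, and the leaks follow from (2) with $|S|=1$. ∎

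## E Appendix. On the assumptions

### E.1 The proof of Proposition 3.3

By inclusion-exclusion, the absence probabilities determine the law of $\bar x$. It is therefore enough to find a law for $\alpha_1'$ such that, for every $S$,
$$
\mathbb Ee^{-\alpha_1'd_1(S)}=\mathbb Ee^{-\alpha_1d_1(S)}\,\exp\sum_{k\ge2}\big[\psi_k(d_k'(S))-\psi_k(d_k(S))\big].
$$
The $2^M$ functions $t\mapsto e^{-td_1(S)}$ are linearly independent on the given interval, so their Gram matrix is invertible. We can thus meet all these equations by adding a linear combination of the functions to the density on that interval. The equation for $S=\emptyset$ keeps the total mass equal to one. The correction tends to zero uniformly as $D'\to D$, so the density stays non-negative. ∎

### E.2 The proof of Proposition 3.4

**The rank condition.** Fix a group and a topic $k$, and condition on the other columns. Let $q$ have degree at most $r$, with $\sup_{[\ell_k,1]}|q'|=1$. Markov's inequality for polynomials gives $|q''|\le2r^2/(1-\ell_k)$ on $[\ell_k,1]$. So $|q'|\ge1/2$ on some subinterval $H$ of length $(1-\ell_k)/(4r^2)$. On $(K+2)r$ words that are perturbed in $H$, the variables $q(D_{mk})$ are independent, with densities at most $2/\tau$.

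On these words, let $\mathcal U$ be the span of the constant vector and of the entrywise powers, up to degree $r$, of the other topics. Its dimension is $n\le Kr$. Choose $n$ coordinates that maximize the absolute determinant of a basis of $\mathcal U$. By Cramer's rule, every other coordinate of a vector in $\mathcal U$ is a fixed combination of these, with coefficients in $[-1,1]$.

Suppose that $(q(D_{mk}))_m$ is within $2\xi$ of $\mathcal U$ in $\ell_\infty$. Then each of the at least $2r$ remaining coordinates lies within $2(n+1)\xi$ of a number determined by the chosen ones. This has probability at most $(8M\xi/\tau)^{2r}$.

Modulo constants, the normalized polynomials $q$ have a $\xi$-net of size $(3/\xi)^r$ in the norm $\sup_{[\ell_k,1]}|q'|$. Take $\xi:=\beta\tau^2/(384M^3)$. A union bound over the net and over the $KJ\le M$ pairs of a topic and a group shows that, with probability at least $1-\beta/2$, all tuples of polynomials in (A2) satisfy
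$$
\xi\,\sup_{[\ell_k,1]}|q_k'|\le\Lambda:=\max_{b\in B}\Big|\sum\nolimits_{k'}q_{k'}(D_{bk'})\Big|\qquad\text{for all }k\text{ and }B.
$$
So $q_k$ is within $\Lambda/\xi$ of $q_k(\ell_k)$ on $[\ell_k,1]$. This value is zero if $\ell_k=0$. For the other topics, the condition on the support matrix gives $|q_k(\ell_k)|\le\sqrt M\,\Lambda(1+K/\xi)/\tau$. This proves (A2).

**The separation condition.** For each $k$, take two words $m_1,m_2$ that are perturbed in the interval $H$ ending at $1$. Their weights are at least $3/4$. Fix $k'\ne k$ and condition on $d_{k'}$. If $D_{m_1k'}+D_{m_2k'}=0$, there is nothing to prove. Otherwise, the ratio
$$
\frac{D_{m_1k}D_{m_2k'}-D_{m_2k}D_{m_1k'}}{D_{m_1k'}+D_{m_2k'}}
$$
has density at most $2/\tau$. Its modulus is thus below $1/\rho$ with probability at most $4/(\tau\rho)$. A union bound over the pairs $(k,k')$ completes the proof. ∎
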